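# How Many Columns Does a Type-II Factor of the Type-III Nonuniform Discrete Fourier Transform Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu approximate an $M\times N$ type-III nonuniform discrete Fourier transform (NUDFT) matrix $A$, whose frequencies are perturbed integers, by a product $BH$, where $B$ is a type-II matrix with $N+r$ columns. They bound the error for i.i.d. uniform sample points. We determine how far this bound can be improved when $B$ is independent of the perturbations and $\mathbb E\|A-BH\|_F^2\le\varepsilon^2M$ is required for every $M$. Fix the perturbation size, and let $L=\log(1/\varepsilon)\to\infty$ with $L=o(N)$. With the original nodes, $r$ must be of order $N/\varepsilon^2$. With the best linear contraction of the nodes, the least $r$ is asymptotic to $3(NL^2/2\pi^2)^{1/3}$. With nodes moved by an explicit elliptic integral, $r\sim(2/\pi^2)(L+\frac12\log\log N)\log(N/L)$ suffices, and $H$ can be taken hierarchically semiseparable of rank $O(\log^2(N/\varepsilon))$. No left factor obtained by sampling fixed functions, including the prolate spheroidal functions, needs asymptotically fewer extra columns.

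## 1 Introduction

This paper studies the approximation of a type-III NUDFT through a type-II NUDFT. We use centered coordinates, which change the usual matrices only by unitary diagonal factors. The type-III matrix $A\in\mathbb C^{M\times N}$ is

$$A(j,k)=e^{\pi i\omega_kx_j},\qquad x_j\in[-1,1],\qquad \omega_k=k-\tfrac{N-1}2+\delta_k,\quad|\delta_k|\le\alpha, \tag{1.1}$$

where $0\le k<N$ and $\alpha\le1/2$. A type-II matrix with $K$ columns and nodes $t_j\in[-\pi,\pi]$ is

$$B(j,\ell)=e^{i\ell t_j},\qquad \ell\in I_K=\{-\tfrac{K-1}2,-\tfrac{K-3}2,\dots,\tfrac{K-1}2\}. \tag{1.2}$$

Li and Liu [1] combine an approximation $A\approx BH$ with the type-II solver of [2] to obtain a fast type-III solver. They take $t_j=\pi x_j$ and $K-N$ even. For i.i.d. uniform sample points and $K>N$, their Proposition 3.1 gives

$$\mathbb E\|A-BH\|_F^2\le\frac{4\sin^2(\pi\alpha)}{\pi^2}\,\frac{N}{K-N}\,M. \tag{1.3}$$

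They also observe numerically that $H$ compresses to a hierarchically semiseparable (HSS) matrix. The slow decay in (1.3) raises the following question.

**Problem 1.1.** Given $N,\alpha,\varepsilon$, find the least $r=K-N\ge0$ for which some node map $t_j=t(x_j)$ satisfies
$$\mathbb E\min_H\|A-BH\|_F^2\le\varepsilon^2M$$
for i.i.d. uniform $x_j$, for every $M$, and for all frequencies of the form (1.1).

Several lines of work bear on this problem. Type-III fast transforms pass through a type-II transform with a constant oversampling factor and nonunitary row weights [3]. A linear node map gives a Fourier extension [4], whose resolution can approach the Nyquist rate [5]. Conformal changes of variable improve polynomial approximation in a similar way [6, 7]. These resolution analyses concern the leading term of $K$.

If the Fourier structure is dropped, the natural benchmark is the prolate spheroidal basis [8]. Its excess dimension follows the Landau–Widom law [9], for which many quantitative versions are known [10–14]. An excess of order $\log N\log(1/\varepsilon)$ can also be reached by appending non-Fourier columns to a Fourier matrix [15]. To our knowledge, it was not known whether a pure type-II matrix can reach this order, or the optimal constant.

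### 1.1 Contributions

We consider four versions of Problem 1.1:

- $r_{\rm orig}$: the original nodes $t(x)=\pi x$, with $r$ even;
- $r_{\rm lin}$: any map $t(x)=\pi\Delta x$ with $0<\Delta\le1$;
- $r_{\rm warp}$: any increasing map $t:[-1,1]\to[-\pi,\pi]$;
- $r_{\rm any}$: any left factor $B(j,\ell)=f_\ell(x_j)$ with $f_\ell\in L^2[-1,1]$.

**Theorem 1.2.** Fix $\alpha\in(0,1/2)$. Let $N\to\infty$ and $L=\log(1/\varepsilon)\to\infty$, with $L=o(N)$. Then

$$\text{(a)}\quad r_{\rm orig}\sim\frac{4\sin^2(\pi\alpha)}{\pi^2}\,\frac N{\varepsilon^2},\qquad\qquad\text{(b)}\quad r_{\rm lin}\sim3\Big(\frac{NL^2}{2\pi^2}\Big)^{1/3},$$

$$\text{(c)}\quad r_{\rm warp}\sim r_{\rm any}\sim\frac2{\pi^2}\Big(L+\frac12\log\log N\Big)\log\frac NL .$$

Part (a) is elementary and shows that (1.3) is sharp for the original nodes. The main results are (b) and the construction behind (c). The size of $r_{\rm any}$ is what the prolate eigenvalue asymptotics predict. The new point is that a type-II matrix attains it.

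The construction is nonasymptotic (Theorem 3.1). It also gives an entrywise bound for arbitrary sample points and arbitrary frequencies in the band, together with a proved bound on the HSS rank of $H$.

Our results concern the factorization and not its inversion. The lower bounds apply to guarantees that are uniform in $M$, as (1.3) is. We do not claim them for a fixed ratio $M/N$.

### 1.2 Organization

Section 2 collects preliminaries. Section 3 constructs the warped factor, and Section 4 proves its optimality. Section 5 treats linear node maps. Section 6 lists open questions, and the appendix proves an auxiliary eigenvalue estimate.

## 2 Preliminaries

We assume $N\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1 Error functionals

Write $e_\omega(x)=e^{\pi i\omega x}$ and $\|f\|^2=\frac12\int_{-1}^1|f|^2$. For a finite-dimensional space $V\subset L^2[-1,1]$, put

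$$\mathcal E_\alpha(V)=\sup_{|\delta_k|\le\alpha}\sum_k\operatorname{dist}(e_{\omega_k},V)^2,\qquad \mathcal I_N(V)=\int_{-N/2}^{N/2}\operatorname{dist}(e_\omega,V)^2\,d\omega .$$

Suppose that the columns of $B$ sample a basis of $V$. Taking for $H$ the coefficients of the orthogonal projections gives
$$M^{-1}\,\mathbb E\min_H\|A-BH\|_F^2\le\sum_k\operatorname{dist}(e_{\omega_k},V)^2 .$$
The left side tends to the right side as $M\to\infty$, by the law of large numbers for the Gram matrices and bounded convergence. Hence the requirement in Problem 1.1 is exactly $\mathcal E_\alpha(V)\le\varepsilon^2$.

For lower bounds we pass from $\mathcal E_\alpha$ to $\mathcal I$. Let $S=\mathbb Z-\frac{N-1}2+[-\alpha,\alpha]$. The Logvinenko–Sereda theorem (see [16]) gives
$$\int_{\mathbb R}|f|^2\le C_\alpha\int_S|f|^2$$
for every $f\in L^2(\mathbb R)$ of exponential type at most $\pi+16$. By summing over coordinates, it also holds for Hilbert space valued $f$.

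Let $g(\omega)$ be the component of $e_\omega$ orthogonal to $V$. This function has exponential type at most $\pi$ and norm at most $1$ on $\mathbb R$. Moreover
$$\int_{S\cap[-N/2,N/2]}\|g\|^2\le\mathcal E_\alpha(V).$$

For an integer $2\le d<N/2$, let $\varphi$ be the probability density proportional to $\big(\sin(8\omega/d)/(8\omega/d)\big)^{2d}$. Its normalizing factor is $O(1)$, so
$$\int_{|\omega|>d/2}(1+|\omega|)\varphi(\omega)\,d\omega\lesssim d^216^{-d}.$$
Let $\chi$ be the convolution of $\varphi$ with the indicator of $|\omega|\le(N-d)/2$. Then $\chi$ has type at most $16$, $0\le\chi\le1$, and $\int_{|\omega|>N/2}\chi^2\lesssim e^{-d}$. If $d$ exceeds an absolute constant $d_0$, then also $\chi\ge1/2$ on $|\omega|\le N/2-d$. Applying the Logvinenko–Sereda inequality to $\chi g$ gives the following.

**Lemma 2.1.** For integers $d_0<d<N/2$,
$$\mathcal I_{N-2d}(V)\le C_\alpha'\big(\mathcal E_\alpha(V)+e^{-d}\big),$$
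where $C'_\alpha$ depends only on $\alpha>0$.

### 2.2 Prolate spheroidal functions

Put $c=\pi N/2$. Let $\lambda_0>\lambda_1>\cdots$ be the eigenvalues of the operator $\mathcal Q$ on $L^2[-1,1]$ with kernel $\sin(c(x-x'))/(\pi(x-x'))$. If $P_V$ is the orthogonal projection onto $V$, then $\mathcal I_N(V)=\operatorname{tr}((I-P_V)\mathcal Q)$. Ky Fan's principle therefore gives

$$\mathcal I_N(V)\ge\sum_{n\ge K}\lambda_n\qquad\text{if }\dim V\le K. \tag{2.1}$$

The eigenfunction $\psi_n$ is real, entire and of parity $(-1)^n$, and $\psi_n(1)\ne0$. It satisfies [8]

$$\mu_n\psi_n(x)=\int_{-1}^1e^{icxs}\psi_n(s)\,ds,\qquad\lambda_n=\frac{c|\mu_n|^2}{2\pi},\qquad\big((x^2-1)\psi_n'\big)'=c^2(\beta_n^2-x^2)\psi_n \tag{2.2}$$

for some $\mu_n\in\mathbb C$ and $\beta_n>0$. Osipov [10, Propositions 1 and 4] proved that for $n\ge N$ one has $\beta_n>1$ and

$$n<N\int_0^1\sqrt{\frac{\beta_n^2-x^2}{1-x^2}}\,dx<n+3. \tag{2.3}$$

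### 2.3 HSS matrices

Consider a binary tree that recursively partitions both the rows and the columns of a matrix. Each node determines two off-diagonal blocks: its rows against all other columns, and its columns against all other rows. The HSS rank is the largest rank of these blocks; see [1, Section 2.1].

### 2.4 Trigonometric interpolation on an arc

We use the classical substitution that relates trigonometric polynomials on an arc to algebraic polynomials (compare [4]), together with Hermite's contour formula. Fix $a>0$ and set

$$\mathcal D=\{|\operatorname{Re}u|<\pi/2\}\cup\{|\operatorname{Im}u|>a\},\qquad t_a(u)=2\arcsin\frac{\sin u}{\cosh a}.$$

We call the segments $\{\pm\pi/2+iy:|y|\le a\}$ the *sides* of $\mathcal D$, and their endpoints the *corners*.

The domain $\mathcal D$ is simply connected and contains no branch point of $t_a$. So $t_a$ is odd and analytic in $\mathcal D$, and continuous up to the boundary. On each side it is real and even in $y$. It maps the union of $[-\pi/2,\pi/2]$ and the sides onto $[-\pi,\pi]$.

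When $|\operatorname{Im}u|>a$, we write $y=|\operatorname{Im}u|$ and $\eta=y-a$. For such $u$ we have $\sin u\notin[-\cosh a,\cosh a]$. Hence $t_a$ maps $\{\operatorname{Im}u>a\}$ into the upper half-plane. Furthermore

$$|\operatorname{Im}t_a(u)|\le2y,\qquad\cosh\big(\tfrac12\operatorname{Im}t_a(u)\big)\ge\frac{|\sin u|}{\cosh a}\ge\sinh\eta. \tag{2.4}$$

The first inequality holds because $\sin u/\cosh a$ lies inside the ellipse $\sin(\mathbb R+iy)$.

**The remainder formula.** Let $T(u)=\cos K(u+\pi/2)$. This is a Chebyshev polynomial in $-\sin u=-\cosh a\,\sin(t/2)$, where $t=t_a(u)$. Hence

$$T=\sum_{n=-K/2}^{K/2}T_ne^{int},\qquad|T_n|\le\max_{t\in\mathbb R}|T|=\cosh Ka,\qquad|T(u)|\ge\sinh(K|\operatorname{Im}u|).$$

Its zeros $v_1,\dots,v_K$ in $\mathcal D$ are real and simple. Put $\tau_m=t_a(v_m)$.

Call $F$ *admissible* if it is analytic in $\mathcal D$, continuous up to the boundary, even in $y$ on each side, and $O(e^{K|\operatorname{Im}u|})$. Its interpolant is

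$$p(t)=\sum_mF(v_m)\frac{t_a'(v_m)}{T'(v_m)}\,\frac{\sum_nT_ne^{int}}{2\sin((t-\tau_m)/2)}\ \in\ \operatorname{span}\{e^{i\ell t}:\ell\in I_K\}. \tag{2.5}$$

For $0<\gamma\le\pi/2$, let $\Gamma_\gamma$ consist of the ray $\pi/2+ia+e^{i\gamma}\mathbb R_+$ and its reflections in the two axes. Together with the sides, these four rays bound a region containing the strip $|\operatorname{Re}u|<\pi/2$. We orient them as its boundary. Then

$$F(v)-p(t_a(v))=\frac{T(v)}{2\pi i}\int_{\Gamma_\gamma}\frac{F(u)}{T(u)}G(u,t_a(v))\,du,\qquad G(u,t)=\frac{t_a'(u)}{2\sin((t_a(u)-t)/2)}. \tag{2.6}$$

To prove this, first take $|\operatorname{Re}v|<\pi/2$ and $|\operatorname{Im}v|<a$. A pole of $G(\cdot,t_a(v))$ in $\mathcal D$ requires $\sin u=\pm\sin v$, and so $u=\pm v$. Only $u=v$ is a pole, and its residue is $1$. The integral over each side vanishes by evenness. The integrand is $O(e^{-|\operatorname{Im}u|})$ at infinity, and its singularities at the corners are integrable. The residue theorem now gives (2.6). By continuity, (2.6) also holds for $v$ on the sides, corners excepted.

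**Bounds for the kernel.** Let $q=\cos(t_a/2)$, so that $q^2=(\cos^2u+\sinh^2a)/\cosh^2a$ and $t_a'=2\cos u/(q\cosh a)$. Since $|\cos u|\ge\sinh y$,

$$\Big|\frac{\cos u}{q(u)}\Big|^2\le\frac{\cosh^2a\,\sinh^2y}{\sinh(y+a)\sinh\eta}\le W^2:=\frac{\cosh a\,\sinh y}{\sinh\eta}.$$

In particular,

$$|t_a'(u)|\lesssim(1+1/\eta)^{1/2}. \tag{2.7}$$

For $v\in[-\pi/2,\pi/2]$, the addition formulas give

$$G(u,t_a(v))=\frac{\cos u\,\big(\sin v+q(v)\sin u/q(u)\big)}{\sin(u-v)\sin(u+v)}.$$

The number $D=\max_\pm|\sin(u\pm v)|$ is at least each of $|\cos u\sin v|$, $|\sin u\cos v|$ and $|\sin u|\tanh a$. Since $q(v)^2\le\cos^2v+\tanh^2a$, we get $q(v)|\sin u|\le\sqrt2D$. Therefore
$$|G|\le\frac{3W}{\min_\pm|\sin(u\pm v)|}.$$
Now $|\sin(u\pm v)|\ge\sinh y$ and $\int_{-\pi/2}^{\pi/2}|\sin(u\pm v)|^{-2}dv=\pi/(\sinh y\cosh y)$. It follows that

$$\int_{-\pi/2}^{\pi/2}|G(u,t_a(v))|^2dv\lesssim\frac1{\sinh\eta},\qquad|G(u,t_a(v))|^2\lesssim\frac1{(\tanh a+\sinh\eta)\sinh\eta}. \tag{2.8}$$

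On the whole circle we have

$$\int_{-\pi}^\pi|G(u,t)|^2dt=\frac{\pi|t_a'(u)|^2}{\sinh|\operatorname{Im}t_a(u)|}\lesssim\eta^{-3/2}e^{-\eta}. \tag{2.9}$$

For $\eta\le1$ this follows from (2.7) and the Schwarz–Pick inequality $|t_a'|\le|\operatorname{Im}t_a|/\eta$. For $\eta\ge1$ it follows from (2.4) and (2.7).

## 3 A type-II factor on warped nodes

### 3.1 Motivations

For the original nodes, Parseval's identity gives

$$\operatorname{dist}(e_{\omega_k},V)^2=\frac{\sin^2(\pi\delta_k)}{\pi^2}\sum_\pm\sum_{j\ge0}\Big(\frac{K+1}2+j\pm\omega_k\Big)^{-2}.$$

By comparison with integrals and convexity, the double sum lies between $4/(K+1)$ and $4/(K-N)$. Hence

$$\frac{4N\sin^2(\pi\alpha)}{\pi^2(K+1)}\le\mathcal E_\alpha(V)\le\frac{4N\sin^2(\pi\alpha)}{\pi^2(K-N)},$$

which proves Theorem 1.2(a).

Formula (2.6) suggests how to do better. On the horizontal boundary of $\mathcal D$, the denominator $T$ has size $e^{Ka}$. If that boundary corresponds to real values of $x$, the numerator $e_\omega$ has modulus one there. We therefore map the upper half of the $x$-plane onto the upper half of $\mathcal D$.

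### 3.2 The node map

For real $\kappa>N$, define $b=b(\kappa)>1$ and $h=h(\kappa)$ by

$$\kappa=N\int_0^1\sqrt{\frac{b^2-x^2}{1-x^2}}\,dx,\qquad h=\frac{\pi N}2\int_1^b\sqrt{\frac{b^2-x^2}{x^2-1}}\,dx. \tag{3.1}$$

Both functions are increasing, and $b\le\kappa/N$. Inserting a factor $x$ makes the second integral elementary, which gives

$$\frac{\pi^2N(b^2-1)}{8b}\le h\le\frac{\pi^2N(b^2-1)}8. \tag{3.2}$$

The expansion of the complete elliptic integral of the second kind gives $\kappa/N-1\sim\frac14(b^2-1)\log\frac1{b^2-1}$ as $b\to1$. Consequently

$$\kappa-N\sim\frac2{\pi^2}\,h\log\frac Nh\qquad\text{as }h/N\to0. \tag{3.3}$$

We also need the derivative

$$h'(\kappa)=\frac\pi2\,\frac{\int_1^b\big((b^2-x^2)(x^2-1)\big)^{-1/2}dx}{\int_0^1\big((b^2-x^2)(1-x^2)\big)^{-1/2}dx}.$$

The upper integral is at most $\pi/2$, and the lower one is at least $\frac1{2b}\log\frac{b+1}{b-1}$. With (3.2), this shows that for $\kappa\le4N$,

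$$h'\lesssim1,\qquad\text{and}\qquad h'\lesssim h/\log N\ \text{ when }h\ge1. \tag{3.4}$$

Now fix an integer $K$ with $N<K\le2N$ and $h=h(K)\ge1$. Put $b=b(K)$ and $a=h/K$, and define

$$U(z)=\frac{\pi N}{2K}\int_0^z\sqrt{\frac{b^2-s^2}{1-s^2}}\,ds,\qquad t(x)=t_a(U(x))=2\arcsin\frac{\sin U(x)}{\cosh(h/K)}. \tag{3.5}$$

The integral $U$ is, up to scaling, the Liouville–Green phase of the prolate equation (2.2), used for instance in [10, 11]. Here we use it as a Schwarz–Christoffel map.

By (3.1), $U(\pm1)=\pm\pi/2$ and $U(\pm b)=\pm\pi/2+ia$. Thus $U$ maps the upper half-plane conformally onto $\mathcal D^+=\mathcal D\cap\{\operatorname{Im}u>0\}$. Its inverse $X$ extends to $\mathcal D$ by reflection. On the sides, $X$ is real and even in $y$. On $[-\pi/2,\pi/2]$ we have $0\le X'\le4/\pi$.

### 3.3 The approximation error

Consider the harmonic function

$$\phi(u)=\frac{\pi N}2\operatorname{Im}X(u)-K(\operatorname{Im}u-a),\qquad u\in\mathcal D^+.$$

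It is bounded, because $U(z)-\pi Nz/(2K)$ is bounded. Its boundary values lie in $[0,h]$ and vanish on the two horizontal rays. Hence $0\le\phi\le h$.

In the half-plane $\operatorname{Im}u>a$, it follows that $\phi$ is at most $h$ times the harmonic measure of the segment joining the two upper corners. From a point on an upper ray of $\Gamma_\gamma$, this segment subtends an angle of at most $\gamma$. So $\phi\le h\gamma/\pi$ there. Extend $\phi$ by $\phi(\bar u)=\phi(u)$.

Let $|\omega|\le N/2$ and $F(u)=e^{\pi i\omega X(u)}$. For $\pm\operatorname{Im}u>a$,

$$|F(u)|=\exp\Big(\mp\frac{2\omega}N\big(K\eta+\phi(u)\big)\Big),\qquad|T(u)|\gtrsim e^{h+K\eta}. \tag{3.6}$$

So $F$ is admissible. Let $p_\omega$ be its interpolant, and take $\gamma=1/h$. On $\Gamma_\gamma$,

$$|F/T|\lesssim e^{-h}e^{-(N-2|\omega|)\eta},\qquad|du|\lesssim h\,d\eta .$$

We insert these estimates into (2.6), using $|T(v)|\le1$ for real $v$. Minkowski's inequality, the first bound in (2.8) and the bound on $X'$ give

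$$\|e_\omega-p_\omega\circ t\|\lesssim he^{-h}\int_0^\infty\frac{e^{-(N-2|\omega|)\eta}}{\sqrt{\sinh\eta}}\,d\eta\lesssim\frac{he^{-h}}{\sqrt{1+N-2|\omega|}}. \tag{3.7}$$

For the frequencies (1.1) we have $N-2|\omega_k|\ge2\min(k,N-1-k)$. Therefore

$$\sum_k\|e_{\omega_k}-p_{\omega_k}\circ t\|^2\lesssim h^2e^{-2h}\log N. \tag{3.8}$$

The second bound in (2.8), with $a\ge1/(2N)$, gives

$$\max_{|x|\le1}|e_\omega(x)-p_\omega(t(x))|\lesssim he^{-h}\log N. \tag{3.9}$$

Finally, let $v$ range over the real segment and the sides, so that $t_a(v)$ covers the circle. There $|F(v)|=1$ and $|T(v)|\le\cosh h$. From (2.6) and (2.9) we obtain

$$\|p_\omega\|_{L^2(-\pi,\pi)}\lesssim h. \tag{3.10}$$

### 3.4 The HSS structure

Write $p_\omega(t)=\sum_\ell\hat p_\omega(\ell)e^{i\ell t}$, and put
$$\nu=K\omega/N,\qquad S_\ell(\tau)=\sum_{n>\ell}T_ne^{i(n-\ell)\tau}.$$
Comparing coefficients shows that the $\ell$th coefficient of the last fraction in (2.5) is $iS_\ell(\tau_m)$. We claim that for $\ell-\nu\ge1/2$,

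$$\hat p_\omega(\ell)=\frac1{2\pi}\int_{\Gamma_{\pi/2}}e^{\pi i\omega X(u)}\,\frac{S_\ell(t_a(u))\,t_a'(u)}{T(u)}\,du. \tag{3.11}$$

By (2.4), $|S_\ell(t_a(u))|\lesssim Ke^he^{-\eta}$ for $\operatorname{Im}u>a$, and $|S_\ell(t_a(u))|\le Ke^he^{(K-2\ell)(a+\eta)}$ for $\operatorname{Im}u<-a$. Combine this with (2.7), (3.6) and $0\le\phi\le h$. Throughout both half-planes, the integrand is
$$O\big(Ke^{3h}(1+1/\eta)^{1/2}e^{-\eta}\big).$$
The sides again contribute nothing, so the residue theorem proves (3.11).

Parametrize each ray as $u=\text{corner}\pm ie^\sigma$. The transformed integrand is analytic for $|\operatorname{Im}\sigma|\le\pi/4$ and is $O(Ke^{3h}e^{-|\operatorname{Re}\sigma|/2})$ there.

For an integrand that is analytic and decaying in a strip of half-width $w$, the trapezoidal rule with step $s$ has error at most $2C/(e^{2\pi w/s}-1)$, where $C$ bounds the $L^1$ norms on horizontal lines [17, Theorem 5.1]. Take $s=n^{-1/2}$ and keep $2n+1$ nodes. The total error is then $O(Ke^{3h}e^{-\sqrt n/2})$. This is at most $e^{-h}K^{-2}$ for some $n\lesssim(h+\log N)^2$.

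The quadrature nodes do not depend on $\ell$ or $\omega$, and each term is a function of $\ell$ times a function of $\omega$. Put $\nu_k=K\omega_k/N$. Then a single matrix $H^+$ of rank $O(n)$ approximates all entries $\hat p_{\omega_k}(\ell)$ with $\ell-\nu_k\ge1/2$ to within $e^{-h}K^{-2}$. The symmetry $\hat p_{-\omega}(-\ell)=\hat p_\omega(\ell)$ gives a corresponding matrix $H^-$ for $\ell-\nu_k\le-1/2$.

Let $\ell(k)\in I_K$ be an index nearest to $\nu_k$, and define

$$H(\ell,k)=\begin{cases}H^+(\ell,k),&\ell>\ell(k),\\ \hat p_{\omega_k}(\ell),&\ell=\ell(k),\\ H^-(\ell,k),&\ell<\ell(k).\end{cases}$$

Bisect $I_K$ recursively, keeping column $k$ with row $\ell(k)$. Every off-diagonal block consists of one submatrix of $H^+$ and one of $H^-$, so it has rank $O(n)$. Replacing the exact coefficients by $H$ changes each $p_{\omega_k}$ by at most $e^{-h}/K$ uniformly, which preserves (3.8)–(3.10). We have proved the following theorem.

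**Theorem 3.1.** Let $N<K\le2N$ and $h=h(K)\ge1$. Let $B$ be the type-II matrix (1.2) with the nodes $t(x_j)$ from (3.5). For any frequencies $\omega_k\in[-N/2,N/2]$ there is a matrix $H\in\mathbb C^{K\times N}$, independent of the sample points, with the following properties.

1. Its HSS rank is $O((h+\log N)^2)$, and its columns have Euclidean norm $O(h)$.
2. For all sample points in $[-1,1]$, every entry of $A-BH$ is $O(he^{-h}\log N)$.
3. For i.i.d. uniform sample points and frequencies (1.1) with any $\alpha\le1/2$,
$$\mathbb E\|A-BH\|_F^2\lesssim Mh^2e^{-2h}\log N.$$

For a sense of scale, at $N=2^{20}$ the value $h=20$ corresponds to about $60$ extra columns.

## 4 Optimality among all left factors

We now show that no $K$-dimensional space has a better exponent than $h(K)$. Bonami and Karoui [11] estimate $\lambda_n$ by elliptic integrals up to powers of $n$. We need a loss that depends only on $h$. The appendix derives from (2.2) and (2.3) that

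$$\lambda_n\gtrsim h(n+3)^{-4}e^{-2h(n+3)}\qquad\text{if }N<n\le4N-3\text{ and }h(n)\ge1. \tag{4.1}$$

Let $K$ and $h$ be as in Theorem 3.1, and let $K\le n\le K+(\log N)/h$. The second bound in (3.4) gives $h(n)\le he^{O(1/h)}=h+O(1)$. The first then gives $h(n+3)\le h+O(1)$. There are at least $(\log N)/h$ such integers $n$. Summing (4.1) over them and using (2.1) yields the next statement.

**Proposition 4.1.** Let $N<K\le2N$ and $h=h(K)\ge1$. Every space $V$ of dimension at most $K$ satisfies
$$\mathcal E_{1/2}(V)\ge\mathcal I_N(V)\gtrsim h^{-5}e^{-2h}\log N.$$

For $\alpha=1/2$, the mean square error in Theorem 3.1 is therefore optimal up to a factor $O(h^7)$, uniformly in $N$.

*Proof of Theorem 1.2(c).* Put $L_*=L+\frac12\log\log N$, and note that $\log(N/L_*)\sim\log(N/L)$. Fix $\xi\in(0,1)$.

Take the least $K$ with $h(K)\ge(1+\xi)L_*$. For large $N$, Theorem 3.1 gives $\mathcal E_\alpha\le\varepsilon^2$. By (3.3),
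$$r_{\rm any}\le r_{\rm warp}\le(1+\xi+o(1))\frac2{\pi^2}L_*\log\frac NL .$$

Conversely, suppose that $\mathcal E_\alpha(V)\le\varepsilon^2$. Put $d=\lceil2L\rceil$ and $N'=N-2d$. Lemma 2.1 gives

$$\mathcal I_{N'}(V)\le2C'_\alpha\varepsilon^2. \tag{4.2}$$

Define $h(\cdot)$ with $N'$ in place of $N$, and let $K'$ be the largest integer with $h(K')\le(1-\xi)L_*$. By (3.4), $h(K')\ge1$ for large $N$. If $\dim V\le K'$, Proposition 4.1 gives $\mathcal I_{N'}(V)\gtrsim L_*^{-5}e^{2\xi L_*}\varepsilon^2$, which contradicts (4.2). Hence
$$\dim V-N\ge(1-\xi-o(1))\frac2{\pi^2}L_*\log\frac NL-2d.$$
The last term is negligible because $\log(N/L)\to\infty$. Letting $\xi\to0$ completes the proof. $\square$

## 5 Linear node maps

Let $V_{K,\Delta}=\operatorname{span}\{e^{\pi i\Delta\ell x}:\ell\in I_K\}$. In this section
$$r=K-N=o(N),\qquad R=r^{3/2}N^{-1/2}\to\infty,\qquad c_*=\pi\sqrt{2/27}.$$
We show that the best squared error over all $\Delta$ is $\exp(-(2c_*+o(1))R)$.

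By continuity in $\Delta$, we may assume $\Delta<1$. Define $a$ by $\cosh a=1/\sin(\pi\Delta/2)$, so that $a\sim\pi(1-\Delta)/2$ as $\Delta\to1$. The substitution $\pi\Delta x=t_a(v)$ identifies $[-1,1]$ with $[-\pi/2,\pi/2]$. It turns $e_\omega$ into $e^{i\nu t_a(v)}$, where now $\nu=\omega/\Delta$. On the vertical rays,

$$t_a(\pm\pi/2+iy)=\pm\pi+i\tau(y),\qquad\cosh\frac{\tau(y)}2=\frac{\cosh y}{\cosh a},\qquad y\ge a. \tag{5.1}$$

### 5.1 The upper bound

Choose $\Delta=1-2r/(3N)$. Then
$$a\sim\frac{\pi r}{3N},\qquad m_0:=K-\frac N\Delta\sim\frac r3,\qquad a\sqrt{K^2-N^2/\Delta^2}\sim c_*R.$$

The function $s\mapsto\log\cosh\sqrt s$ is concave and vanishes at $0$, so it is subadditive. This gives $\tau(y)\le2\sqrt{y^2-a^2}$.

For $|\omega|\le N/2$, put $m=K-2|\nu|\ge m_0$. The function $F=e^{i\nu t_a}$ is admissible, and on $\Gamma_{\pi/2}$ we have $|F/T|\lesssim e^{-\Psi(y)}$, where
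$$\Psi(y)=Ky-2|\nu|\sqrt{y^2-a^2}\ \ge\ \max\big\{a\sqrt{K^2-4\nu^2},\ m\eta\big\}.$$
The first lower bound is the Cauchy–Schwarz inequality.

Fix $\xi\in(0,1/2)$ and average the two lower bounds with weights $1-\xi$ and $\xi$. Then (2.6) and (2.8) give

$$\begin{aligned}\operatorname{dist}(e_\omega,V_{K,\Delta})^2&\lesssim\frac1{\xi m}\,e^{-2(1-\xi)a\sqrt{K^2-4\nu^2}}\\&\le e^{-2(1-2\xi)a\sqrt{K^2-N^2/\Delta^2}}\ \frac{e^{-2\xi a\sqrt{Km}}}{\xi m}.\end{aligned}$$

For $\omega=\omega_k$ we have $m\ge m_0+2\min(k,N-1-k)$. The sum of the last fraction over $k$ is therefore
$$O\Big(\xi^{-1}\int_{m_0/2}^\infty e^{-2\xi a\sqrt{Km}}\,\frac{dm}m\Big).$$
This tends to zero because $a\sqrt{Km_0}\to\infty$. Since $\xi$ is arbitrary,

$$\mathcal E_\alpha(V_{K,\Delta})\le e^{-(2c_*-o(1))R}. \tag{5.2}$$

### 5.2 The lower bound

Now let $\Delta\in(0,1)$ depend on $N$ in any way. By passing to subsequences, assume that $N(1-\Delta)/r\to\rho\in[0,\infty]$. Put $\theta=\pi/2-v\in[0,\pi]$ and $t(\theta)=t_a(\pi/2-\theta)$. Then

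$$\Big|\frac{d\theta}{dx}\Big|=\frac{\pi\Delta}2\,\frac{\sqrt{\sin^2\theta+\sinh^2a}}{\sin\theta}. \tag{5.3}$$

Every element of $V_{K,\Delta}$ is a homogeneous polynomial of degree $K-1$ in $\cos(t/2)$ and $\sin(t/2)$. Its component of parity $(-1)^{K-1}$ in $x$ is therefore $P(\cos\theta)$, for a polynomial $P$ of degree less than $K$. Up to a unimodular factor, the same component of $e_\omega$ is
$$\Phi(\theta)=\cos\big(\nu t(\theta)-(K-1)\pi/2\big).$$
Hence

$$\operatorname{dist}(e_\omega,V_{K,\Delta})\ge\min_{\deg P<K}\|\Phi-P(\cos\theta)\|. \tag{5.4}$$

**The case $\rho<\infty$.** Here $a=(\pi\rho/2+o(1))r/N$. Fix $Y>0$ and set $y_0=Y\sqrt{r/N}$, so that $y_0\to0$ and $a=o(y_0)$. Define

$$w(\theta)=\frac{1-e^{2i\theta}}{(1-e^{2i\theta-2y_0})^2},\qquad g(\theta)=\operatorname{Re}\big(e^{i(K+1)\theta}w(\theta)\big),\qquad J=\int_0^\pi\Phi g\,d\theta .$$

The cosine series of $g$ contains only frequencies at least $K+1$, so $g$ is orthogonal to every $P(\cos\theta)$ in (5.4). On $[0,\pi]$ we have $|w|\lesssim\sin\theta/(\sin\theta+y_0)^2$. By (5.3), it follows that $\int_0^\pi g^2|d\theta/dx|\,d\theta\lesssim1/y_0$. The Cauchy–Schwarz inequality now gives

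$$\operatorname{dist}(e_\omega,V_{K,\Delta})^2\gtrsim y_0J^2. \tag{5.5}$$

Let $0<2\nu\le K$. The function $Z=\Phi\,e^{i(K+1)\theta}w$ is analytic in the half-strip above $[0,\pi]$ and decays there by (2.4). It satisfies $Z(\pi-\bar\theta)=\overline{Z(\theta)}$. Moving the contour to the two vertical edges gives $J=-2\int_0^\infty\operatorname{Im}Z(iy)\,dy$. On the left edge, $t$ is real for $y\le a$ and equals $\pi-i\tau(y)$ for $y>a$. Thus

$$J=-2\sin\Big(\pi\nu-\frac{(K-1)\pi}2\Big)\int_a^\infty e^{-(K+1)y}\,w(iy)\sinh(\nu\tau(y))\,dy. \tag{5.6}$$

The integrand is positive, so we may restrict it to $y_0\le y\le(1+\xi)y_0$, for a fixed $\xi\in(0,1)$. On that interval $w(iy)\gtrsim1/y_0$. Also, (5.1) gives
$$e^{\tau/2}=\frac{\cosh y+\sqrt{\sinh^2y-\sinh^2a}}{\cosh a},\qquad\text{and so}\qquad\tau(y)\ge2y-(1+o(1))\frac{a^2}{y_0}.$$

Let $\nu$ range over $[\nu_*-\xi r,\nu_*]$, where $\nu_*=\frac12\min(K,N/\Delta)$. The corresponding $\omega$ lie in $[0,N/2]$. Uniformly in this range,
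$$\nu\sim N/2,\qquad\nu\tau(y)\to\infty,\qquad0<K+1-2\nu\le\big((1-\rho)_++2\xi+o(1)\big)r.$$
The squared sine in (5.6) has integral $\gtrsim\xi r$ over these frequencies. From (5.5) and (5.6) we obtain

$$\mathcal I_N(V_{K,\Delta})\gtrsim\xi^3ry_0\exp\Big(-2R\Big[(1+\xi)\big((1-\rho)_++2\xi\big)Y+\frac{\pi^2\rho^2}{8Y}+o(1)\Big]\Big).$$

The factor $ry_0=YR$ tends to infinity. Let $\xi\to0$ and then take the infimum over $Y$. The bracket becomes $\pi\rho\sqrt{(1-\rho)_+/2}$. Its maximum over $\rho$ is $c_*$, attained at $\rho=2/3$. Hence $\mathcal I_N(V_{K,\Delta})\ge e^{-(2c_*+o(1))R}$.

**The case $\rho=\infty$.** We show that $\mathcal I_N(V_{K,\Delta})\gtrsim1$. Let $N/2-1\le\omega\le N/2$, and let $\Theta=\{\theta\in(0,\pi):|\cot\theta|\le1/2\}$. On $\Theta$,

$$|\nu t'(\theta)|=\frac{2\omega\,\sin(\pi\Delta/2)/\Delta}{\sqrt{1+\cos^2(\pi\Delta/2)\cot^2\theta}}\ge(N-2)\Big(1+\frac{1-\Delta}6\Big).$$

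Here we used $\sin(\pi\Delta/2)/\Delta\ge1+(\pi/2-1)(1-\Delta)$, which follows from concavity, and bounded the square root by $1+(1-\Delta)/3$. Since $\rho=\infty$, the right side is at least $K+D$ for some $D\to\infty$. Moreover, $t'$ is monotone on each half of $\Theta$.

Let $\Pi$ be the orthogonal projection of $L^2(0,\pi)$ onto $\operatorname{span}\{\sin n\theta:1\le n\le K\}$, and put $g=\Phi\mathbf 1_\Theta$. Van der Corput's first derivative test gives $|\langle g,\sin n\theta\rangle|\lesssim1/(K+D-n)$. Thus $\|\Pi g\|_{L^2}^2\lesssim1/D\to0$. The same test gives $\int_\Theta\Phi^2\to|\Theta|/2$, so $\langle\Phi\sin\theta,g\rangle\gtrsim1$. It follows that
$$\|(I-\Pi)(\Phi\sin\theta)\|_{L^2}\gtrsim1.$$

By (5.3), $|dx/d\theta|\ge(2/\pi)\sin\theta\ge(2/\pi)\sin^2\theta$. Also, $P(\cos\theta)\sin\theta$ lies in the range of $\Pi$. So the right side of (5.4) is $\gtrsim1$, and integration over $\omega$ gives the claim.

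Together with (5.2), the two cases prove the following.

**Proposition 5.1.** If $r=o(N)$ and $R=r^{3/2}N^{-1/2}\to\infty$, then for every $\alpha\le1/2$,
$$\inf_{0<\Delta\le1}\mathcal E_\alpha(V_{K,\Delta})\le e^{-(2c_*-o(1))R},\qquad\inf_{0<\Delta\le1}\mathcal I_N(V_{K,\Delta})\ge e^{-(2c_*+o(1))R}.$$

*Proof of Theorem 1.2(b).* The equation $c_*R=L$ has the solution $r_*=3(NL^2/2\pi^2)^{1/3}$. It satisfies $L=o(r_*)$ and $r_*=o(N)$. The first bound in Proposition 5.1 gives $r_{\rm lin}\le(1+o(1))r_*$.

Suppose that $r_{\rm lin}\le(1-\xi)r_*$ along a subsequence, for some $\xi\in(0,1)$. Since $V_{K,\Delta}\subset V_{K+2,\Delta}$, there are then spaces with $\mathcal E_\alpha(V_{K,\Delta})\le\varepsilon^2$ and $K-N\sim(1-\xi)r_*$. They satisfy (4.2), and also $K-N'\sim(1-\xi)r_*$. The second bound in Proposition 5.1, with $N'$ in place of $N$, gives
$$\mathcal I_{N'}(V_{K,\Delta})\ge\exp\big(-(2(1-\xi)^{3/2}+o(1))L\big).$$
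This contradicts (4.2). $\square$

## 6 Conclusions and future work

The slow decay in the bound of Li and Liu comes from keeping the original nodes, and for those nodes it cannot be removed. In the regime of Theorem 1.2, a linear contraction reduces the number of extra columns to order $N^{1/3}\log^{2/3}(1/\varepsilon)$ and no further. The map (3.5) reduces it to the asymptotic minimum over all sampled function spaces, while $B$ remains a type-II matrix and $H$ remains an HSS matrix.

Three questions remain open.

- **Inversion.** The warped nodes leave a gap on the circle, so $B$ becomes ill-conditioned as $h$ grows, and $H$ is rectangular. We make no claim about the accuracy of $H^\dagger B^\dagger$ as a solver.
- **Fixed sampling ratios and weights.** Our lower bounds do not cover a fixed ratio such as $M=4N$. Theorem 1.2(b) also does not cover an additional diagonal row weight in front of $B$.
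- **The HSS rank.** We do not know whether the bound $O(\log^2(N/\varepsilon))$ can be lowered to $O(\log N\log(1/\varepsilon))$.

## Appendix A. A lower bound for the prolate eigenvalues

We prove (4.1) by an energy estimate for the differential equation in (2.2). Write $\beta=\beta_n$ and $\Lambda=c(\beta^2-1)$. Let $h_\beta$ be the value of $h$ in (3.1) at $b=\beta$. By (2.3), $\beta\le4$ and $1\le h(n)<h_\beta<h(n+3)$. By (3.2), $\Lambda>1$ and $\Lambda\asymp h_\beta$.

Normalize $\psi=\psi_n$ by $\psi(1)=1$. For $x\ge1$, put $P=x^2-1$, $z=cP$ and $Z=z(\Lambda-z)$. The differential equation becomes
$$P(P\psi')'=Z\psi.$$
Define $x_0<\beta<x_1$ by $z(x_0)=1/\Lambda$ and $z(x_1)=2\Lambda$.

*The interval $[1,x_0]$.* Integrating the equation from $1$ gives $|\psi'|\le\frac12c\Lambda\max_{[1,x_0]}|\psi|$. Since $x_0-1\le1/(2c\Lambda)$, we obtain $|\psi|\le4/3$ and $|P\psi'|\le2/3$ on this interval.

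*The interval $[x_0,x_1]$.* Let $w=\sqrt{1+|Z|}$ and $E=w\psi^2+(P\psi')^2/w$. Then $E(x_0)\lesssim1$, and

$$\frac{|E'|}E\le\frac{|w'|}w+\frac{|w+Z/w|}P\le\frac{|w'|}w+\frac1P+\frac{2\sqrt{Z_+}}P .$$

The function $w$ lies in $[1,2\Lambda]$ and has at most three monotone pieces. The three terms on the right therefore have integrals at most $3\log(2\Lambda)$, $\frac12\log(2\Lambda^2)$ and $2h_\beta$, respectively. Hence
$$E(x_1)\lesssim\Lambda^4e^{2h_\beta}.$$

*The interval $[x_1,\infty)$.* The function $f=\sqrt P\,\psi$ satisfies $f''+Qf=0$, where $Q=c^2(1-\Lambda/z+z^{-2})$. On this interval $Q/c^2$ lies in $[1/2,5/4]$ and has total variation at most $1$. The logarithmic derivative of $f^2+f'^2/Q$ is bounded by $|Q'|/Q$, so this quantity changes by at most a constant factor. At $x_1$ we have $w\asymp\Lambda$, and so
$$cf^2=2\Lambda\psi^2\lesssim E,\qquad\frac{f'^2}c=\frac{(x\psi+P\psi')^2}{2\Lambda}\lesssim E.$$
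It follows that
$$\limsup_{x\to\infty}cx^2\psi(x)^2\lesssim\Lambda^4e^{2h_\beta}.$$

Finally, integration by parts in (2.2) gives
$$\mu_n\psi(x)=\frac{e^{icx}-(-1)^ne^{-icx}}{icx}+O(x^{-2}).$$
The limit superior above thus equals $4/(c|\mu_n|^2)=2/(\pi\lambda_n)$. Therefore $\lambda_n\gtrsim h_\beta^{-4}e^{-2h_\beta}$, which implies (4.1). $\square$

## References

1. Y. Li and J. Liu, *A superfast direct solver for type-III inverse nonuniform discrete Fourier transform*, arXiv:2512.03733.
2. H. Wilber, E. N. Epperly and A. H. Barnett, *Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semiseparable least squares*, SIAM J. Sci. Comput. 47 (2025).
3. J.-Y. Lee and L. Greengard, *The type 3 nonuniform FFT and its applications*, J. Comput. Phys. 206 (2005).
4. D. Huybrechs, *On the Fourier extension of nonperiodic functions*, SIAM J. Numer. Anal. 47 (2010).
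5. B. Adcock and D. Huybrechs, *On the resolution power of Fourier extensions for oscillatory functions*, J. Comput. Appl. Math. 260 (2014).
6. D. Kosloff and H. Tal-Ezer, *A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction*, J. Comput. Phys. 104 (1993).
7. N. Hale and L. N. Trefethen, *New quadrature formulas from conformal maps*, SIAM J. Numer. Anal. 46 (2008).
8. D. Slepian and H. O. Pollak, *Prolate spheroidal wave functions, Fourier analysis and uncertainty I*, Bell System Tech. J. 40 (1961).
9. H. J. Landau and H. Widom, *Eigenvalue distribution of time and frequency limiting*, J. Math. Anal. Appl. 77 (1980).
10. A. Osipov, *Certain inequalities involving prolate spheroidal wave functions and associated quantities*, Appl. Comput. Harmon. Anal. 35 (2013); numbering as in arXiv:1206.4056.
11. A. Bonami and A. Karoui, *Spectral decay of the sinc kernel operator and approximations by prolate spheroidal wave functions*, arXiv:1012.3881.
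12. S. Karnik, J. Romberg and M. A. Davenport, *Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences*, Appl. Comput. Harmon. Anal. 55 (2021).
13. A. Kulikov and M. Dam Larsen, *Sharp estimates for eigenvalues of localization operators with applications to area laws*, arXiv:2603.23832.
14. A. Azimifard, *Uniform sine-kernel determinant asymptotics, tail-side quantiles, and prolate eigenvalue bounds*, arXiv:2608.15808.
15. Z. Zhu, S. Karnik, M. B. Wakin, M. A. Davenport and J. Romberg, *ROAST: Rapid orthogonal approximate Slepian transform*, IEEE Trans. Signal Process. 66 (2018).
16. O. Kovrijkine, *Some results related to the Logvinenko–Sereda theorem*, Proc. Amer. Math. Soc. 129 (2001).
17. L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev. 56 (2014).
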